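# SHARP APPROXIMATION ORDERS FOR THE SLOPE-CONSTRAINED THICKNESS OF A THREE-LAYERED PLATE

Claude

*Autonomous unpublished manuscript*

Uniform approximation of a Lipschitz thickness by finite element functions obeying the same bounds on values and gradients is studied on uniform parallelogram meshes of size $h$. The gradient is confined to a compact convex neighbourhood of the origin. For bilinear elements, the worst-case error is $O(h)$ if and only if the constraint consists of separate bounds along the two mesh directions. For every other constraint it is at least of order $h\log(1/h)$. For Cartesian slope bounds on a non-rectangular mesh, the exact order for elements of degree $k$ is $h^{k/(k+1)}$. For a Euclidean slope bound, it is $h\log(1/h)$ for bilinear elements and $h$ for every higher degree. The losses of order occur for the unique optimal thickness in suitable instances of the weight minimization problem for a three-layered plate with an obstacle.

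*Key words:* three-layered plate, thickness, slope constraint, finite elements, lower bound

## 1. Introduction

A plate can be made lighter by letting its thickness vary. To secure the existence of an optimal design, one usually bounds the thickness together with its slopes. A conforming numerical method then has to approximate the optimal thickness without violating these bounds.

Lovíšek (2002) carried out this programme for a three-layered plate with a rigid obstacle. The plate occupies a parallelogram, and the thickness is approximated by piecewise bilinear functions. His admissible set has two variants, with slope bounds in Cartesian or in skew coordinates. The convergence of the discrete designs rests on his Lemma 14. Its proof uses the skew variant and approximates every admissible thickness by a discrete admissible one with uniform error $O(h)$.

We shall determine how far this estimate extends. For bilinear elements, it fails for every convex slope constraint other than separate bounds along the mesh directions. On a non-rectangular mesh we obtain the following exact worst-case orders.

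| Slope constraint | Degree $k=1$ | Degree $k\ge2$ |
|---|---|---|
| Bounds along the mesh directions | $h$ | $h$ |
| Bound on the Euclidean length of the gradient | $h\log(1/h)$ | $h$ |
| Bounds on the Cartesian derivatives | $h^{1/2}$ | $h^{k/(k+1)}$ |

Thus the two variants of the admissible set behave differently, and no fixed degree restores the first order in the Cartesian one. We also find the order for a bound on the $\ell^q$ norm of the gradient, $2\le q\le\infty$, except for $q=k+1\ge3$, where a logarithmic gap remains. Finally, we construct plate problems whose unique optimal thickness exhibits these losses. The lower bounds concern the thickness in the uniform norm, not the value of the minimal weight.

Density under gradient constraints is classically proved by smoothing, interpolating and rescaling (Glowinski, 1984; Hintermüller et al., 2017). For a general Lipschitz function this argument gives $O(h^{k/(k+1)})$, and we claim no novelty for that bound or for the first row of the table. Error estimates for elastoplastic torsion and related problems (Falk and Mercier, 1977; Chouly and Hild, 2022; Antil et al., 2024) concern integral norms and use the regularity of a particular solution. The orders $h^{1/2}$ and $h\log(1/h)$ are familiar from monotone schemes for Hamilton–Jacobi equations (Crandall and Lions, 1984; Zhao, 2005), where the approximation need not satisfy the constraint pointwise. We know of no earlier result giving the last two rows of the table or the characterization of the first order.

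Two ideas are borrowed. The comparison of averages at successive scales in Lemma 3 is suggested by bandwidth selection in statistics (Lepski et al., 1997). The use of gradient jumps along fixed mesh directions in Lemma 4 recalls the obstruction found by Choné and Le Meur (2001) for the convexity constraint.

## 2. Basic relations

Let $\Omega\subset\mathbb R^2$ be an open parallelogram with sides parallel to
$$a_1=(1,0),\qquad a_2=(\cos\alpha,\sin\alpha),\qquad 0<\alpha<\pi .$$
Points are denoted by $z=(x,y)$. Fix a uniform partition of $\Omega$ by lines parallel to its sides. Dividing each cell into $n\times n$ congruent parts gives a partition $\mathcal T_h$ with cells of diameter $h$. For $k\ge1$, let $X_h^k$ consist of the continuous functions which, on each cell, are polynomials of degree at most $k$ in each skew coordinate.

A *slope set* is a compact convex set $K\subset\mathbb R^2$ with the origin in its interior. Given $0<e_{\min}<e_{\max}$, put
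$$U(K)=\{e\in C^{0,1}(\overline\Omega):\ e_{\min}\le e\le e_{\max},\ \nabla e\in K\text{ a.e.}\},\qquad U_h^k(K)=U(K)\cap X_h^k .$$
We study the quantities
$$d_h^k(e)=\min_{e_h\in U_h^k(K)}\|e-e_h\|_{C(\overline\Omega)},\qquad E_h^k(K)=\sup_{e\in U(K)}d_h^k(e).$$
The second is the Hausdorff distance between the continuous and the discrete admissible sets. Throughout, $h$ is sufficiently small, and $c$, $C$ are positive constants independent of $h$.

Let $\rho(z)=\max_{P\in K}P\cdot z$ be the support function of $K$. For a Lipschitz function on a convex domain, the condition $\nabla e\in K$ a.e. is equivalent to
$$e(z)-e(z')\le\rho(z-z')\qquad\text{for all }z,z'. \tag{2.1}$$

We call $K$ a *mesh box* if
$$K=\{P:\ -b_i\le P\cdot a_i\le b_i',\ i=1,2\}$$
with positive $b_i,b_i'$. We also consider the sets
$$K_q=\{P:\ \|(P_1/C_1,P_2/C_2)\|_{\ell^q}\le1\},\qquad 2\le q\le\infty,\qquad \frac1p+\frac1q=1 .$$
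The set $K_\infty$ expresses the Cartesian bounds $|\partial_xe|\le C_1$, $|\partial_ye|\le C_2$. Rescaling the two axes preserves the condition $\alpha\ne\pi/2$, so in the proofs we take $C_1=C_2=1$. Then $\rho(z)=(|x|^p+|y|^p)^{1/p}$. We set
$$r_{k,q}(h)=\begin{cases}h& q<k+1\\ h\log(1/h)& q=k+1\\ h^{kp/(k+1)}& k+1<q\le\infty .\end{cases} \tag{2.2}$$
In all three cases $h^{kp/(k+1)}\le r_{k,q}(h)$.

Next, we recall the problem of Lovíšek (2002) in the special case needed for our examples. The exterior layers have thickness $e$ and are isotropic with zero Poisson ratio. The middle layer has thickness $H-e$, where $H>e_{\max}$ is constant. The weight per unit area is $\omega_1H+\beta e$, where $\omega_1$, $\omega_2$ are the specific weights of the middle and exterior layers and $\beta=2\omega_2-\omega_1>0$.

The plate is clamped on a part $\partial\Omega_{disp}$ of the boundary of positive length. It is unilaterally supported on the remaining part $\partial\Omega_{cont}$ and on a punch $\Omega_*$, $\overline\Omega_*\subset\Omega$. The admissible deflections form the cone
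$$\mathcal C=\{v\in H^2(\Omega):\ v=\partial_nv=0\text{ on }\partial\Omega_{disp},\ v\ge0\text{ on }\Omega_*\cup\partial\Omega_{cont}\}.$$
For a load $\mathcal O$, the deflection $u(e)\in\mathcal C$ and the moment tensor $\mathbf M(e)=\kappa e\,D^2u(e)$, with a constant $\kappa>0$, are uniquely determined by the **state problem**
$$\int_\Omega\mathbf M(e):D^2(v-u(e))\,dz\ge\int_\Omega(\mathcal O+\omega_1H+\beta e)(v-u(e))\,dz\qquad\forall v\in\mathcal C. \tag{2.3}$$
We impose the Norris criterion with $\sigma_R^2=2\tau_R^2$, averaged over the whole plate:
$$\mathcal S(e):=\frac{36}{\operatorname{meas}\Omega}\int_\Omega\frac{|\mathbf M(e)|^2}{(H+e)^4}\,dz-\sigma_R^2\le0 . \tag{2.4}$$
Here $|\mathbf M|^2=\mathbf M:\mathbf M$. The **optimal control problem** is
$$(\mathcal P)\qquad\text{minimize }\int_\Omega(\omega_1H+\beta e)\,dz\quad\text{over }e\in U(K)\text{ with }\mathcal S(e)\le0 .$$

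For an open convex polygon $G$ with $\overline G\subset\Omega$, we introduce the thickness
$$e_G(z)=\max\Big\{e_{\min},\ e_{\max}-\min_{z'\in\overline G}\rho(z'-z)\Big\}. \tag{2.5}$$
By (2.1) and the subadditivity of $\rho$, it is the least element of $U(K)$ that equals $e_{\max}$ on $G$.

## 3. Existence of slope-preserving approximations

Every $e\in U(K)$ has an extension $u$ to the plane with $\nabla u\in K$, given by the formula of McShane (1934)
$$u(z)=\min_{z'\in\overline\Omega}\,[e(z')+\rho(z-z')]. \tag{3.1}$$
Let $I_h$ be the Lagrange interpolation onto $X_h^k$. For smooth $v$ and every cell $T$, one has (Ciarlet, 1978)
$$\|v-I_hv\|_{L_\infty(T)}\le Ch\|\nabla v\|_{L_\infty(T)},\qquad \|\nabla(v-I_hv)\|_{L_\infty(T)}\le Ch^k\|D^{k+1}v\|_{L_\infty(T)}. \tag{3.2}$$

**Lemma 1.** Let $e\in U(K)$, $v\in X_h^k$ and $\eta,\delta\ge0$. If $|v-e|\le\eta$ and $\nabla v\in(1+\delta)K$, then $d_h^k(e)\le C(\eta+\delta)$.

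**Proof.** Write $[e_{\min},e_{\max}]=[m-\ell,m+\ell]$ and $t=\delta+\eta/\ell$. Since $|v-m|\le\ell(1+t)$, the function $m+(v-m)/(1+t)$ belongs to $U_h^k(K)$. It differs from $v$ by at most $\ell t$. ∎

In the next two lemmas, $2\le q<\infty$. We measure the reserve left in the constraint by
$$s(P)=1-|P_1|^q-|P_2|^q,\qquad \sigma_f=s(\nabla f)^{1/q}\in[0,1]\quad\text{if }\nabla f\in K_q .$$
For real $a,b$, Taylor's formula gives
$$|b|^q-|a|^q-q|a|^{q-2}a(b-a)=q(q-1)(b-a)^2\int_0^1(1-t)|a+t(b-a)|^{q-2}dt\ge c|b-a|^q .$$
Consequently, every probability measure $\nu$ on $K_q$ with mean $\overline P$ satisfies
$$s(\overline P)\ge\int s(P)\,d\nu+c\int|P-\overline P|^q\,d\nu . \tag{3.3}$$
Thus averaging unequal gradients creates a reserve. We shall use it to absorb the interpolation error.

Let $\varphi$ be the probability density proportional to $(1+|z|^2)^{-3}$, and let $\varphi_w=w^{-2}\varphi(\cdot/w)$. This density has a finite second moment, and
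$$|D^k\varphi|\le C\varphi,\qquad \varphi(z+z')\le C\varphi(z)\quad(|z'|\le1),\qquad \varphi_2*\varphi_2\le C\varphi . \tag{3.4}$$
The last inequality holds because one of the two arguments in the convolution at $z$ has length at least $|z|/2$.

**Lemma 2.** Let $f$ be Lipschitz on $\mathbb R^2$ with $\nabla f\in K_q$, and let $F=\varphi_w*f$. Then $\nabla F\in K_q$ and
$$\varphi_w*\sigma_f^q\le\sigma_F^q,\qquad |D^{k+1}F|\le Cw^{-k}\sigma_F,\qquad |F-\varphi_{2w}*\varphi_{2w}*f|\le Bw\sigma_F, \tag{3.5}$$
where $B$ and $C$ depend only on $k$ and $q$.

**Proof.** The inclusion follows from convexity. Fix $z$ and put $R(\zeta)=\nabla f(z-\zeta)-\nabla F(z)$. Inequality (3.3) yields $(3.5)_1$ and
$$\int\varphi_w|R|^q\,d\zeta\le C\sigma_F(z)^q. \tag{3.6}$$
Since $D^k\varphi_w$ has zero integral, $D^{k+1}F(z)=\int D^k\varphi_w\otimes R\,d\zeta$. Now $(3.5)_2$ follows from (3.4), (3.6) and Hölder's inequality.

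By scaling, it suffices to prove $(3.5)_3$ for $w=1$. The function $\psi=\varphi-\varphi_2*\varphi_2$ is radial, has zero integral, and satisfies $|\psi|\le C\varphi$. Hence $\psi=\operatorname{div}Y$, where
$$Y(\zeta)=\frac{\zeta}{|\zeta|^2}\int_0^{|\zeta|}\psi(t)\,t\,dt=-\frac{\zeta}{|\zeta|^2}\int_{|\zeta|}^\infty\psi(t)\,t\,dt .$$
The first expression for $|\zeta|\le1$ and the second for $|\zeta|\ge1$ show that $|Y|\le C|\zeta|\varphi$. Since $Y$ is odd, its integral vanishes, and so $(\psi*f)(z)=\int Y\cdot R\,d\zeta$. We conclude by the Cauchy–Schwarz inequality, (3.6) and $q\ge2$. ∎

The next lemma is the main step. We start from a coarse average and restore finer details only where they exceed a tolerance. At such points there is enough reserve to absorb their derivatives.

**Lemma 3.** Let $0<\tau\le1$, and let $u$ be Lipschitz on $\mathbb R^2$ with $\nabla u\in K_q$. There exists a Lipschitz function $g$ with $\nabla g\in K_q$ such that $v=\varphi_h*g$ satisfies
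$$|v-u|\le C_\tau r_{k,q}(h),\qquad h^k|D^{k+1}v|\le\tau\,\varphi_h*\sigma_g^q+\delta,\qquad \delta=C_\tau h^{kp/(k+1)}. \tag{3.7}$$
The constant $C_\tau$ depends only on $\tau$, $k$ and $q$.

**Proof.** Let $J\ge1$ be the least integer with $2^J\ge h^{-1/(k+1)}$. For $0\le j\le J$ put
$$w_j=2^jh,\qquad u_j=\varphi_{w_j}*u,\qquad \tilde u_j=\varphi_{w_j}*u_j .$$
With a constant $L$ to be fixed below, define the tolerances
$$\eta_J=0,\qquad \eta_j=\eta_{j+1}+Lw_j2^{-jk/(q-1)} .$$
Summing the geometric series, we obtain
$$\eta_0=Lh\sum_{j=0}^{J-1}2^{j(1-k/(q-1))}\le CL\,r_{k,q}(h). \tag{3.8}$$

By downward induction we construct functions $v_j=\varphi_{w_j}*g_j$, with $\nabla g_j\in K_q$, such that
$$|v_j-\tilde u_j|\le\eta_j+Bw_j\sigma_{v_j}, \tag{3.9}$$
$$h^k|D^{k+1}v_j|\le\tau\sigma_{v_j}^q+\delta . \tag{3.10}$$
For $j=J$ take $g_J=u_J$. Then (3.9) is trivial. Lemma 2 and Young's inequality give
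$$h^k|D^{k+1}v_J|\le C2^{-Jk}\sigma_{v_J}\le\tau\sigma_{v_J}^q+C_\tau2^{-Jkp},$$
which implies (3.10).

Suppose that $v_{j+1}$ has been constructed. Put $\lambda=1/16$ and
$$g=g_j=v_{j+1}+(1-\lambda)\operatorname{sign}(u_j-v_{j+1})\,\big(|u_j-v_{j+1}|-\eta_j\big)^+ .$$
Let $A$ be the open set where $|u_j-v_{j+1}|>\eta_j$, and let $\Gamma=\nabla u_j-\nabla v_{j+1}$.

1° *The gradient.* Almost everywhere outside $A$ we have $\nabla g=\nabla v_{j+1}$. On $A$ we have $\nabla g=\lambda\nabla v_{j+1}+(1-\lambda)\nabla u_j$. Thus $\nabla g\in K_q$. Applying (3.3) to this convex combination and using $q\ge2$, we get
$$\sigma_{v_{j+1}}\le4\sigma_g,\qquad\sigma_{u_j}\le2\sigma_g,\qquad|\Gamma|\le C\sigma_g\qquad\text{on }A. \tag{3.11}$$

2° *The values.* By $(3.5)_3$, the induction hypothesis (3.9), and (3.11),
$$\eta_j<|u_j-v_{j+1}|\le Bw_j\sigma_{u_j}+\eta_{j+1}+2Bw_j\sigma_{v_{j+1}}\le\eta_{j+1}+10Bw_j\sigma_g\qquad\text{on }A. \tag{3.12}$$
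Hence, on $A$,
$$|g-u_j|=\eta_j+\lambda\big(|u_j-v_{j+1}|-\eta_j\big)\le\eta_j+Bw_j\sigma_g .$$
Outside $A$ we have $|g-u_j|\le\eta_j$. Convolving with $\varphi_{w_j}$ proves (3.9), because $\varphi_{w_j}*\sigma_g\le\sigma_{v_j}$ by Hölder's inequality and $(3.5)_1$.

3° *The higher derivatives.* Comparing the outer terms of (3.12), we find
$$2^{-jk}\le(10B/L)^{q-1}\sigma_g^{q-1}\qquad\text{on }A. \tag{3.13}$$
Differentiate the identity
$$\nabla v_j=\varphi_{w_j}*\nabla v_{j+1}+(1-\lambda)\,\varphi_{w_j}*(\Gamma1_A)$$
$k$ times, placing the derivatives on the kernel in the second term only. By (3.4),
$$h^k|D^{k+1}v_j|\le\varphi_{w_j}*Z,\qquad Z=h^k|D^{k+1}v_{j+1}|+C2^{-jk}|\Gamma|1_A .$$
Outside $A$, the induction hypothesis (3.10) gives $Z\le\tau\sigma_g^q+\delta$ a.e. On $A$ we use instead $(3.5)_2$ for $v_{j+1}$, followed by (3.11) and (3.13):
$$Z\le C2^{-jk}\sigma_g\le C(10B/L)^{q-1}\sigma_g^q .$$
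Here $C$ depends only on $k$ and $q$. We fix $L$ so that $C(10B/L)^{q-1}\le\tau$. Then
$$h^k|D^{k+1}v_j|\le\tau\,\varphi_{w_j}*\sigma_g^q+\delta, \tag{3.14}$$
and (3.10) follows from $(3.5)_1$. The induction is complete.

Take $g=g_0$ and $v=v_0$. The first estimate in (3.7) follows from (3.8), (3.9) and $|\tilde u_0-u|\le Ch$. The second is (3.14) for $j=0$. ∎

**Theorem 1.** For every $k\ge1$ and every angle $\alpha$:

1° $E_h^k(K)\le Ch$ if $K$ is a mesh box;

2° $E_h^k(K)\le Ch^{k/(k+1)}$ for every slope set $K$;

3° $E_h^k(K_q)\le Cr_{k,q}(h)$ for $2\le q\le\infty$.

**Proof.** Let $e$ be an admissible thickness and $u$ its extension (3.1).

1° Take the bilinear nodal interpolant of $e$. Its values are convex combinations of values of $e$. Its derivative along $a_i$ is a convex combination of two difference quotients of $e$ along $a_i$. It is therefore admissible, and its error is $O(h)$.

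2° The function $v=\varphi_w*u$ satisfies $\nabla v\in K$, $|v-u|\le Cw$ and $|D^{k+1}v|\le Cw^{-k}$. By (3.2) and Lemma 1,
$$d_h^k(e)\le C\big(h+w+(h/w)^k\big).$$
Choose $w=h^{k/(k+1)}$.

3° The case $q=\infty$ is contained in 2°. For $q<\infty$ take $v$ from Lemma 3. If $z,z'$ lie in the same cell, then (3.4) and $(3.5)_1$ give
$$(\varphi_h*\sigma_g^q)(z')\le C(\varphi_h*\sigma_g^q)(z)\le Cs(\nabla v(z)).$$
Therefore, by (3.2) and (3.7),
$$|\nabla I_hv(z)-\nabla v(z)|\le C\big(\tau s(\nabla v(z))+\delta\big).$$
Since $s$ is Lipschitz on bounded sets, for $\delta\le1$ we deduce
$$s(\nabla I_hv)\ge(1-C_0\tau)\,s(\nabla v)-C_0\delta,$$
with $C_0\ge1$ independent of $\tau$. Fix $\tau=1/C_0$. For small $h$ we obtain $\nabla I_hv\in(1+C_0\delta)K_q$. Moreover, $|I_hv-e|\le Cr_{k,q}(h)$, and Lemma 1 completes the proof. ∎

## 4. Lower bounds. Approximation of the optimal thickness

The uniform distance on $[-t,t]$ from $x^+$ to the polynomials of degree at most $k$ equals $c_kt$, with $c_k>0$. Let $x_0$ be the abscissa of the centre of a cell, and let $b>0$ satisfy $(b,0)\in K$. Restricting the admissible thickness $\min\{e_{\max},\,e_{\min}+b(x-x_0)^+\}$ to the horizontal midline of that cell, we see that
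$$E_h^k(K)\ge ch \tag{4.1}$$
for every slope set. The stronger bounds below arise because a deficit in slope accumulates along lines on which the constraint is saturated. The origin of coordinates may be placed at any point of $\Omega$, and need not be a node.

### Bilinear elements

**Lemma 4.** Let $\Sigma$ be an open convex sector with vertex $0$ that contains none of the vectors $\pm a_1,\pm a_2$. Suppose that $\rho$ is not linear on $\Sigma$, and let $B_r=\{|z|<r\}\subset\Omega$. Then every $v\in X_h^1$ with $\nabla v\in K$ satisfies
$$\gamma:=\sup_{\Sigma\cap B_r}|v-\rho|\ge ch\log(1/h),$$
with $c$ independent of $v$.

**Proof.** Make a linear change of variables, transforming $K$ by duality and decreasing $r$ if necessary. We may then assume that the cells are squares of side $h$ parallel to the axes, and that $\Sigma$ lies in the open first quadrant.

The function $\rho(t,1)$ is not affine on the interval $\{t:(t,1)\in\Sigma\}$. Hence there is a smooth $\chi$, compactly supported in this interval, such that $\int\rho(t,1)\chi''(t)\,dt=1$. Put
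$$\psi(x,y)=y^{-1}\chi(x/y)\quad\text{for }Nh<y<r',\qquad\psi=0\quad\text{otherwise}.$$
We fix $N$ large and $r'$ small. Then all closed cells meeting $\operatorname{supp}\psi$ lie in $B_r$ and in a fixed closed subsector of $\Sigma$, and $|z|$ varies at most by a factor of two on each of them. By the homogeneity of $\rho$,
$$\int\rho\,\partial_x^2\psi\,dz=\log\frac{r'}{Nh},\qquad\int|\partial_x^2\psi|\,dz\le\frac Ch .$$

Let $F$ run over the vertical edges meeting $\operatorname{supp}\psi$, and let $j_F$ be the jump of $\partial_xv$ across $F$. Since $v$ is piecewise affine on horizontal lines, integration by parts gives
$$\log\frac{r'}{Nh}-\frac{C\gamma}h\le\int v\,\partial_x^2\psi\,dz=\sum_F\int_Fj_F\psi\,dy\le C\sum_F\int_F\frac{|j_F|}{|z|}\,dy. \tag{4.2}$$

To estimate the jumps, introduce the deficit
$$\Lambda(z)=\rho(\theta)-\theta\cdot\nabla v(z)\ge0,\qquad\theta=z/|z| .$$
Along each ray in $\Sigma$,
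$$\int_0^r\Lambda(t\theta)\,dt=r\rho(\theta)-v(r\theta)+v(0)\le2\gamma. \tag{4.3}$$

Suppose that the ray crosses the middle third $F'$ of an edge $F$ at a point $z$. The two segments of the ray of length $h/3$ adjacent to $z$ lie in the two cells adjoining $F$. On each segment $\Lambda$ is affine and non-negative. Its limits at $z$ differ by $\theta_1|j_F(z)|$, so one of them is at least this large. The two segments therefore contribute at least $h\theta_1|j_F(z)|/6$ to (4.3).

Segments belonging to different crossings of the same ray are disjoint. Moreover, the differential of the polar angle along a vertical edge is $\theta_1\,dy/|z|$. Summing over the crossings and integrating over the angle, we obtain
$$\sum_F\int_{F'}\frac{\theta_1^2|j_F|}{|z|}\,dy\le\frac{C\gamma}h .$$
On these edges $\theta_1\ge c$. Since $j_F$ is affine on $F$, we also have $\int_F|j_F|\le C\int_{F'}|j_F|$. Thus the right-hand side of (4.2) is at most $C\gamma/h$, and the assertion follows. ∎

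**Theorem 2.** Let $K$ be a slope set which is not a mesh box. Then every non-empty open subset of $\Omega$ contains the closure of a triangle $G$, independent of $h$, such that
$$d_h^1(e_G)\ge ch\log(1/h).$$
Consequently, $E_h^1(K)=O(h)$ holds for a slope set $K$ if and only if it is a mesh box.

**Proof.** Suppose that $\rho$ were linear on each of the four sectors bounded by the mesh directions. Then
$$\rho(t_1a_1+t_2a_2)=\rho(t_1a_1)+\rho(t_2a_2),$$
which is the support function of a mesh box. Hence $\rho$ is not linear on one of these open sectors. A locally linear function on a connected set is linear, so there are arbitrarily narrow open subsectors $\Sigma$ on which $\rho$ is not linear.

Let $\zeta,z'\in\Sigma$ be unit vectors, and let $P\in K$ satisfy $P\cdot\zeta=\rho(\zeta)$. If $\Sigma$ is narrow enough, then
$$P\cdot z'\ge\min_{|\theta|=1}\rho(\theta)-|z'-\zeta|\max_{P'\in K}|P'|\ge0 .$$
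By homogeneity, $\rho(z'+\zeta)\ge\rho(\zeta)$ for all $z'\in\overline\Sigma$ and $\zeta\in\Sigma$.

Place the origin in the given open set, and let $G\subset\Sigma$ be a small triangle with a vertex at $0$. By (2.5), $e_G(-\zeta)=e_{\max}-\rho(\zeta)$ for small $\zeta\in\Sigma$. For any $e_h\in U_h^1(K)$, the function $v(\zeta)=e_{\max}-e_h(-\zeta)$ is piecewise bilinear on the reflected mesh, and $\nabla v\in K$. Lemma 4 gives the lower bound. The last assertion now follows from Theorem 1. ∎

### Elements of arbitrary degree

Let $\Delta_t$ denote the forward difference with step $t$ in the variable $x$.

**Lemma 5.** Let $\alpha\ne\pi/2$. There are constants $N_0$ and $C$ such that
$$|\Delta_h^{k+1}v(z)|\le\frac Ch\int_{S(z)}|1-\partial_yv|\,dz'$$
whenever $v\in X_h^k$ and $S(z)=z+(-N_0h,N_0h)^2\subset\Omega$.

**Proof.** We prove the estimate $|\Delta_h^{k+1}f(z)|\le Ch^{-1}\int_{S(z)}|\partial_yf|$ for $f\in X_h^k$, and then take $f=v-y$. By scaling, let $h=1$.

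Choose a block $\Pi$ of $(2m+1)\times(2m+1)$ cells whose central cell $T$ contains $z$. Here $m$ is so large that $T+(j,0)\subset\Pi$ for $0\le j\le k+1$, and $N_0$ is so large that $\Pi\subset S(z)$. On the finite element space over $\Pi$, consider the seminorms
$$\int_\Pi|\partial_yf|\,dz'\qquad\text{and}\qquad\max_T|\Delta_1^{k+1}f| .$$

If the first vanishes, then $f$ depends only on $x$, since $\Pi$ is convex. No mesh line is vertical, so every vertical line meeting the interior of $\Pi$ meets the interior of a cell. There $f$ has degree at most $k$ on horizontal lines. Hence $f$ is locally, and therefore globally, a polynomial in $x$ of degree at most $k$. The second seminorm then vanishes too. As the space is finite-dimensional, the second seminorm is bounded by a multiple of the first. ∎

**Lemma 6.** Let $\alpha\ne\pi/2$, $1\le p\le2$, and
$$R=[-r,r]\times[r,4r]\subset\Omega,\qquad e_0(x,y)=\big((x^+)^p+y^p\big)^{1/p}.$$
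Every $v\in X_h^k$ with $\partial_yv\le1$ satisfies
$$\gamma:=\max_R|v-e_0|\ge ch^{kp/(k+1)},$$
with $c$ independent of $v$.

**Proof.** On $R$ we have $c(x^+)^p\le e_0-y\le C(x^+)^p$. Hence, for $|x|\le r$,
$$\int_r^{4r}|1-\partial_yv(x,y)|\,dy=3r-v(x,4r)+v(x,r)\le2\gamma+C|x|^p. \tag{4.4}$$
Put $V(x)=\int_{2r}^{3r}v(x,y)\,dy$. Let $w=Nh$, where $N$ is a positive integer with $(k+1+N_0)w\le r$. Lemma 5, Fubini's theorem and (4.4) yield
$$|\Delta_h^{k+1}V(x)|\le C_*h(\gamma+w^p)\qquad\text{for }|x|\le(k+1)w,$$
with $C_*$ independent of $N$. The operator $\Delta_w^{k+1}$ is a sum of $N^{k+1}$ translates of $\Delta_h^{k+1}$, with shifts between $0$ and $(k+1)w$. Therefore
$$|\Delta_w^{k+1}V(-kw)|\le C_*N^{k+1}h\,(\gamma+w^p). \tag{4.5}$$

This difference involves the abscissae $-kw,\dots,0,w$. The function $e_0-y$ vanishes at all of them except the last, whose coefficient is one. Thus
$$\Delta_w^{k+1}V(-kw)\ge c_*w^p-2^{k+1}r\gamma. \tag{4.6}$$

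Let $N$ be the largest integer with $C_*N^{k+1}h\le c_*/2$. Then $w$ is comparable to $h^{k/(k+1)}$, so this choice is allowed for small $h$. From (4.5) and (4.6) we obtain $\gamma\ge cw^p$. ∎

**Theorem 3.** Let $\alpha\ne\pi/2$, $k\ge1$ and $K=K_q$, $2\le q\le\infty$. Let $G$ be a rectangle with sides parallel to the Cartesian axes and $\overline G\subset\Omega$. Unless $q=k+1\ge3$, one has
$$c\,r_{k,q}(h)\le d_h^k(e_G)\le E_h^k(K_q)\le C\,r_{k,q}(h).$$
For $q=k+1\ge3$, both middle quantities lie between $ch$ and $Ch\log(1/h)$.

**Proof.** The upper bounds are given by Theorem 1. Let $e_h\in U_h^k(K_q)$ and $v=e_{\max}-e_h$, so that $\nabla v\in K_q$. Place the origin at the upper right vertex of $G$. Near this vertex,
$$e_{\max}-e_G=\big((x^+)^p+(y^+)^p\big)^{1/p}.$$

For $q>k+1$, apply Lemma 6 with a small $r$. For $k=1$ and $q=2$, apply Lemma 4 to a subsector of the open first quadrant that avoids $a_2$.

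It remains to prove $d_h^k(e_G)\ge ch$. The right side of $G$ is transversal to both families of mesh lines. Any fixed segment of it therefore contains a point at distance at least $ch$ from all mesh lines. On a horizontal segment of length $ch$ centred at this point, $v$ is a polynomial of degree at most $k$, whereas $e_{\max}-e_G=x^+$. The observation preceding (4.1) concludes the proof. ∎

### Consequences for the optimal control problem

We now show that the thicknesses (2.5) are themselves optimal designs.

**Lemma 7.** Let $K$ be a slope set and $G$ an open convex polygon with $\overline G\subset\Omega\setminus\overline\Omega_*$. There exist a Lipschitz load $\mathcal O$ and a constant $\sigma_R>0$ for which $e_G$ is the unique solution to $(\mathcal P)$.

**Proof.** Write $G=\{\ell_1>0,\dots,\ell_m>0\}$ with affine functions $\ell_i$. Put $W=-\exp(-1/(\ell_1\cdots\ell_m))$ in $G$ and $W=0$ elsewhere. Then $W\in C_0^\infty(\Omega)$ and $W\le0$. In $G$ this function is analytic and not affine, so $D^2W\ne0$ on a dense subset of $G$. With $\|\cdot\|$ denoting the norm of $L_2(\Omega)$, set
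$$\mathcal O=\operatorname{div}\operatorname{div}D^2W-\omega_1H-\beta e_G,\qquad\sigma_R^2=\frac{36\,\|D^2W\|^2}{(H+e_{\max})^4\operatorname{meas}\Omega}.$$
The function $W/(\kappa e_{\max})$ belongs to $\mathcal C$ and solves (2.3) for $e=e_G$. Thus $\mathbf M(e_G)=D^2W$ and $\mathcal S(e_G)=0$.

Let $e\in U(K)$ be any thickness with $\mathcal S(e)\le0$. Both $u(e)+W$ and $u(e)-W$ belong to $\mathcal C$. Inserting them into (2.3), we get
$$\int_\Omega\mathbf M(e):D^2W\,dz=\|D^2W\|^2+\beta\int_G(e-e_{\max})W\,dz\ge\|D^2W\|^2 .$$
Together with (2.4), this gives
$$\|D^2W\|^2+\|\mathbf M(e)-D^2W\|^2\le\|\mathbf M(e)\|^2\le\int_\Omega\Big(\frac{H+e_{\max}}{H+e}\Big)^4|\mathbf M(e)|^2\,dz\le\|D^2W\|^2 .$$
Hence $\mathbf M(e)=D^2W$, and $e=e_{\max}$ wherever $D^2W\ne0$. By continuity $e=e_{\max}$ on $G$, and therefore $e\ge e_G$ in $\Omega$. Since $\beta>0$, the weight of $e$ exceeds that of $e_G$ unless $e=e_G$. ∎

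**Theorem 4.** Let the plate, its supports and the thickness bounds be as in Section 2. In each of the following cases there exist a Lipschitz load and a strength constant $\sigma_R$, independent of $h$, such that $(\mathcal P)$ has a unique solution $e_*$ and the stated estimate holds for all small $h$.

1° If the slope set $K$ is not a mesh box, then
$$\|e_h-e_*\|_{C(\overline\Omega)}\ge ch\log(1/h)\qquad\forall e_h\in U_h^1(K).$$

2° If $\alpha\ne\pi/2$ and $K=K_q$ with $k+1<q\le\infty$, then
$$\|e_h-e_*\|_{C(\overline\Omega)}\ge ch^{kp/(k+1)}\qquad\forall e_h\in U_h^k(K).$$
For Cartesian slope bounds and bilinear elements, the right-hand side is $ch^{1/2}$.

**Proof.** Choose the triangle of Theorem 2, or the rectangle of Theorem 3, with closure in $\Omega\setminus\overline\Omega_*$, and apply Lemma 7. ∎

The discrete penalized designs of Lovíšek (2002) belong to $U_h^1(K)$. Theorem 4 therefore bounds their distance from the solution to $(\mathcal P)$ from below, for every choice of the penalty parameter as a function of $h$ and for every discretization of the deflection.
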